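\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}

\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exmp}[thm]{Example}
\newtheorem{problem}{Problem}

\title{From data to moments via a basis of systems:\\
a short proof of the rank conditions for informativity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a discrete-time single-input single-output linear system of known order,
Burohman, Besselink, Scherpen and Camlibel found rank conditions that are
necessary and sufficient for noise-free input-output data to determine the
moments at a given complex point. We give a shorter, self-contained proof of
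their result, for moments of every order. The left kernel of the data Hankel
matrix has a basis consisting of systems that explain the data. In this basis,
informativity is the unique solvability of a linear system in one scalar
unknown, and the rank--nullity theorem turns this into the rank conditions.
\end{abstract}

\section{Introduction}

Moment matching replaces a high-order linear system by a low-order one whose
transfer function has the same values and derivatives, called moments, at chosen
points \cite{Antoulas}. When no model is available, the moments have to come
from measurements. The Loewner framework starts from frequency-domain samples
\cite{Mayo}, while \cite{Scarciotti} estimates moments from time-domain
responses to suitably designed inputs.

Burohman, Besselink, Scherpen and Camlibel \cite{BBSC} approached the question
through data informativity \cite{vanWaarde}. Given one finite noise-free
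trajectory of a single-input single-output system of known order, they asked
when all systems that explain it share a unique moment. Their main result
\cite[Theorem~12]{BBSC} answers this for the $0$-th moment by two rank
conditions, and \cite[Theorem~17]{BBSC} extends the answer to higher orders.

The proof in \cite{BBSC} is elementary, but it has several stages. For a fixed
candidate moment, an inclusion of solution sets is converted into inclusions of
left kernels (Lemma~A.1), one for the real part and one for the imaginary part.
These are converted into linear equations in auxiliary vectors, which are
recombined into one complex equation (Lemma~10). Existence and uniqueness of the
last coordinate of its solution are then treated separately, the latter through
Lemma~A.2. Higher orders use a further Lemma~16. The proofs of Lemmas~A.1, A.2
and~16 are omitted there. The conference version \cite{BBSCconf} outlines the
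same route for the $0$-th moment. Ackermann and Gugercin \cite{AG1,AG2} take the
theorem as given and develop numerical methods from it. We are not aware of a
proof by another route.

This note proves both theorems, under the original hypotheses, with no auxiliary
lemma. We choose finitely many systems that form a basis of the left kernel of
the data matrix, and write down their moment equations. The moment is then the
only unknown, so existence and uniqueness are decided together. No auxiliary
vector appears, nothing is split into real and imaginary parts, and the same
argument serves every order.

The theorems belong to \cite{BBSC}, and the tools used here are standard.
Reading the left kernel of a Hankel matrix as a set of difference equations is
customary in the behavioral approach \cite{Willems}. The passage from an affine
solution set to a left kernel is also the content of \cite[Lemma~A.1]{BBSC}.
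Identity \eqref{eq:rank} below is a form of a classical formula for the rank of
a partitioned matrix \cite{Marsaglia}. Closest to our argument is
\cite[Section~3.1.2]{AG1}, where the rank conditions are checked by projecting
two vectors onto the orthogonal complement of the image of the data matrix. Our
point is that, if this projection is replaced by a matrix whose rows are
systems, the resulting test is the definition of informativity itself, and so
proves the theorem.

Section~\ref{sec:problem} recalls the setting. Section~\ref{sec:interp} contains
the proof for interpolation, and Section~\ref{sec:higher} applies it to
higher-order moments. Section~\ref{sec:conclusion} concludes.

\section{Problem formulation}\label{sec:problem}

The setting and definitions are those of \cite{BBSC}. Fix a known order
$n\geq0$. A \emph{system} is a difference equation
\begin{equation}\label{eq:sys}
y_{t+n}+p_{n-1}y_{t+n-1}+\dots+p_0y_t=q_nu_{t+n}+\dots+q_0u_t
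\end{equation}
with real coefficients, scalar input $u$ and scalar output $y$. Its polynomials
are $P(z)=z^n+p_{n-1}z^{n-1}+\dots+p_0$ and $Q(z)=q_nz^n+\dots+q_0$, which need
not be coprime. We identify the system with the row vector
\[
\theta=\begin{bmatrix}q_0&\cdots&q_n&-p_0&\cdots&-p_{n-1}&-1\end{bmatrix}.
\]
Thus the systems are exactly the vectors in $\R^{1\times(2n+2)}$ that end in
$-1$. (In \cite{BBSC} this last entry is left implicit.)

We are given real data $U=(u_0,\dots,u_T)$ and $Y=(y_0,\dots,y_T)$, with
$T\geq n$. Let $H_n(U)$ be the Hankel matrix with entries $u_{j+t}$, where
$0\leq j\leq n$ and $0\leq t\leq T-n$. Define $H_n(Y)$ likewise, and put
\[
H=\begin{bmatrix}H_n(U)\\H_n(Y)\end{bmatrix}\in\R^{(2n+2)\times(T-n+1)}.
\]
The data satisfy \eqref{eq:sys} for $t=0,\dots,T-n$ precisely when $\theta H=0$.
Hence the set of systems that explain the data is
\[
\Sigma_{U,Y}=\{\theta\in\R^{1\times(2n+2)}\mid \theta H=0
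\text{ and }\theta\text{ ends in }-1\}.
\]
Throughout, the data are generated by an unknown true system, so that
$\Sigma_{U,Y}\neq\varnothing$. Nothing else is assumed about them.

\subsection{Moments of a system}

\begin{defn}
Let $\sigma\in\C$ and $k\geq0$, and let moments $M_0,\dots,M_{k-1}$ of the
system \eqref{eq:sys} at $\sigma$ be given (none if $k=0$). A number $M_k\in\C$
is a \emph{$k$-th moment at $\sigma$} if
\begin{equation}\label{eq:moment}
Q^{(k)}(\sigma)=\sum_{j=0}^{k}\binom{k}{j}M_jP^{(k-j)}(\sigma).
\end{equation}
\end{defn}

For $k=0$ this reads $Q(\sigma)=M_0P(\sigma)$. If $P(\sigma)\neq0$, Leibniz's
rule shows that $M_k$ is the $k$-th derivative of $Q/P$ at $\sigma$, but
$P(\sigma)=0$ is allowed.

Let $\gamma(z)=\begin{bmatrix}1&z&\cdots&z^n\end{bmatrix}^{\top}$ and define
\[
b=\begin{bmatrix}0\\\gamma(\sigma)\end{bmatrix},\qquad
a_0=\begin{bmatrix}\gamma(\sigma)\\0\end{bmatrix},\qquad
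a_k=\begin{bmatrix}\gamma^{(k)}(\sigma)\\[2pt]
\sum_{j=0}^{k-1}\binom{k}{j}M_j\gamma^{(k-j)}(\sigma)\end{bmatrix}
\quad(k\geq1).
\]
The first half of $\theta$ lists the coefficients of $Q$, and the second half
those of $-P$. Therefore $\theta b=-P(\sigma)$ and $\theta a_0=Q(\sigma)$, and
for every $k\geq0$ equation \eqref{eq:moment} is
\begin{equation}\label{eq:linear}
\theta(a_k+M_kb)=0.
\end{equation}

\subsection{The informativity problem}

\begin{defn}
The data are \emph{informative for moment matching of order $k$ at $\sigma$} if
they are so for all orders $j$ with $0\leq j<k$, with moments $M_j$, and exactly
one $M_k\in\C$ satisfies \eqref{eq:linear} for all $\theta\in\Sigma_{U,Y}$. For
$k=0$ the data are called \emph{informative for interpolation at $\sigma$}.
\end{defn}

\begin{problem}
Decide from $(U,Y)$ whether the data are informative for moment matching of
order $k$ at $\sigma$ and, if they are, compute $M_k$.
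\end{problem}

\section{Informativity for interpolation}\label{sec:interp}

Ranks, kernels and images are taken over $\C$ unless stated otherwise. Recall
that a real matrix has the same rank over $\R$ and over $\C$.

\begin{thm}[{\cite[Theorem~12]{BBSC}}]\label{thm:main}
The data $(U,Y)$ are informative for interpolation at $\sigma\in\C$ if and only
if
\begin{equation}\label{eq:cond}
\rank\begin{bmatrix}H&b&a_0\end{bmatrix}
=\rank\begin{bmatrix}H&b\end{bmatrix}
=\rank H+1.
\end{equation}
\end{thm}

\begin{proof}
Take $\theta_1\in\Sigma_{U,Y}$ and extend it to a basis $\theta_1,\dots,\theta_d$
of the real left kernel of $H$, where $d=2n+2-\rank H$. By adding multiples of
$\theta_1$ to the other vectors, we may assume that they all end in $-1$. Let
$\Theta$ be the matrix with rows $\theta_1,\dots,\theta_d$. Each row belongs to
$\Sigma_{U,Y}$, and each element of $\Sigma_{U,Y}$ is a linear combination of
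the rows. So $M\in\C$ satisfies $\theta(a_0+Mb)=0$ for all
$\theta\in\Sigma_{U,Y}$ if and only if
\begin{equation}\label{eq:one}
(\Theta b)\,M=-\Theta a_0.
\end{equation}
This has exactly one solution if and only if $\Theta b$ is nonzero and
$\Theta a_0$ is a multiple of it, that is,
\begin{equation}\label{eq:small}
\rank\begin{bmatrix}\Theta b&\Theta a_0\end{bmatrix}=\rank\Theta b=1.
\end{equation}

Since $\Theta H=0$ and $\dim\ker\Theta=2n+2-d=\rank H$, we have
$\ker\Theta=\im H$. Hence, for any complex matrix $V$ with $2n+2$ rows, $\Theta$
maps $\im\begin{bmatrix}H&V\end{bmatrix}$ onto $\im\Theta V$ with kernel
$\im H$, and so
\begin{equation}\label{eq:rank}
\rank\begin{bmatrix}H&V\end{bmatrix}=\rank H+\rank\Theta V.
\end{equation}
With $V=\begin{bmatrix}b&a_0\end{bmatrix}$ and $V=b$, this turns
\eqref{eq:small} into \eqref{eq:cond}.
\end{proof}

\begin{rem}\label{rem:meaning}
The proof shows what the ranks in \eqref{eq:cond} measure. If $P_i$ and $Q_i$
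are the polynomials of $\theta_i$, then \eqref{eq:one} is the list of equations
\[
P_i(\sigma)M=Q_i(\sigma),\qquad i=1,\dots,d.
\]
After subtracting $\rank H$, the first two ranks in \eqref{eq:cond} are those of
its augmented matrix and of its coefficient column. In particular, the second
equality in \eqref{eq:cond} holds exactly when some system explaining the data
has $P(\sigma)\neq0$.
\end{rem}

\begin{exmp}\label{ex:ramp}
Let $n=1$, $U=(0,1,2)$ and $Y=(-1,0,1)$. Then $\rank H=2$, and we may take
\[
H=\begin{bmatrix}0&1\\1&2\\-1&0\\0&1\end{bmatrix},\qquad
\Theta=\begin{bmatrix}1&0&0&-1\\-1&1&1&-1\end{bmatrix}.
\]
The two systems are $(P_1,Q_1)=(z,1)$ and $(P_2,Q_2)=(z-1,z-1)$, so the data do
not identify the true system. The equations are $\sigma M=1$ and
$(\sigma-1)M=\sigma-1$. Hence the data are informative for interpolation only at
$\sigma=1$, where $M_0=1$.
\end{exmp}

\section{Informativity for higher-order moments}\label{sec:higher}

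\begin{thm}[{\cite[Theorem~17]{BBSC}}]\label{thm:higher}
Let $k\geq1$, and let the data $(U,Y)$ be informative for moment matching at
$\sigma\in\C$ of the orders $0,\dots,k-1$, with moments $M_0,\dots,M_{k-1}$.
Then they are informative for moment matching of order $k$ at $\sigma$ if and
only if
\[
\rank\begin{bmatrix}H&b&a_k\end{bmatrix}=\rank\begin{bmatrix}H&b\end{bmatrix}.
\]
\end{thm}

\begin{proof}
The proof of Theorem~\ref{thm:main} uses no property of the vector $a_0$. With
$a_k$ in its place, it shows that informativity of order $k$ is equivalent to
\[
\rank\begin{bmatrix}H&b&a_k\end{bmatrix}
=\rank\begin{bmatrix}H&b\end{bmatrix}=\rank H+1.
\]
The second equality already holds by Theorem~\ref{thm:main}, because the data
are informative for interpolation.
\end{proof}

\begin{rem}
The proof also computes the moments. The matrix $\Theta$ is obtained from the
data alone, since $\theta_1$ may be any element of $\Sigma_{U,Y}$, and it does
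not depend on $\sigma$ or $k$. If the data are informative of order $k$, then
$\theta_ib\neq0$ for some $i$, and for any such $i$
\[
M_k=-\frac{\theta_ia_k}{\theta_ib}.
\]
As $\ker\Theta=\im H$, the equation $\Theta(a_k+M_kb)=0$ is equivalent to
$H\xi=a_k+M_kb$ for some complex vector $\xi$. This recovers the linear
equations of \cite[Lemmas~10 and~16]{BBSC} as consequences. As $\Theta$ is real,
conjugating $\Theta(a_k+M_kb)=0$ and using induction on $k$ shows that the data
are informative of order $k$ at $\sigma$ if and only if they are so at
$\bar\sigma$, with conjugate moments. This recovers
\cite[Propositions~14 and~18]{BBSC}.
\end{rem}

\begin{exmp}
Continue Example~\ref{ex:ramp} at $\sigma=1$. For $k=1$, the two basis systems
give $M_1=-1$ and $0\cdot M_1=0$, so the data are informative of order $1$. For
$k=2$ they give $M_2=2$ and $0\cdot M_2=2$, so the data are not informative of
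order $2$.
\end{exmp}

\section{Conclusion}\label{sec:conclusion}

For noise-free data from a single-input single-output system of known order, the
rank conditions of \cite{BBSC} state that one linear system in one scalar
unknown has exactly one solution. Its equations are the moment equations of a
basis of systems explaining the data. The same basis handles every interpolation
point and every order. The resulting moments can be used without change in the
construction of reduced-order models in \cite[Section~5]{BBSC}.

\end{document}
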